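# Two bits per measurement: reconstruction limit of the maximum entropy method for unbiased binary signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the error of the maximum entropy method (MEM) when the measurements are too few to determine a random binary signal. The measurement matrix and the default model are arbitrary, provided they are independent of the signal. We use the binary entropy and measure the error by relative entropy. For $N$ independent unbiased bits, we prove that $M$ linear measurements leave an expected error of at least $N-2M$ bits, and we find the exact optimum for every $N$ and $M$. Equivalently, logistic regression on fair labels gains at most two bits per parameter in expectation, for every design.

For independent bits of density $p<1/2$, the optimal error is bounded above and below by linear functions of $M/N$ that vanish at the same point. The upper bound becomes exact as $p\to0$. In that limit, the same straight line gives the least mean squared error of any separable convex reconstruction. The exact slope at fixed $p<1/2$ remains open.

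## I. Introduction

MEM selects, among the signals consistent with the data, the one closest in relative entropy to a default model [1–3]. Hitomi and Ohzeki [4] used the replica method to examine its reliability for binary signals and Gaussian measurements. They found a failure phase whose error depends strongly on the default model. This raises a question that an analysis of one ensemble cannot answer: how much of the error could be removed by a better matrix or a better default model?

The boundary of the failure phase has a classical explanation. By the theorems of Wendel and Cover [5,6], measurements in general position typically determine $N$ unbiased bits, within the box $[0,1]^N$, when $M/N>1/2$, and typically fail to do so when $M/N<1/2$ [7,8]. This is often summarized as a capacity of two bits per parameter [9]. Those theorems concern perfect recovery and do not give the error when recovery fails.

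Sharp results inside the failure phase have relied on special ensembles. They include lower bounds for convex penalties with Gaussian [10] and rotationally invariant [11] matrices, and the likelihood ratio of logistic regression with Gaussian covariates [12]. The error does depend on the matrix, so these results cannot be transferred to all designs.

Here we show that the limit of two bits per measurement holds throughout the failure phase. For independent unbiased bits and $\alpha=M/N$, the least relative-entropy error of binary MEM, over all matrices and all signal-independent default models, tends to
$$(1-2\alpha)_+\quad\text{bits per pixel}.$$
We also obtain linear bounds for biased bits, and show that the upper one is sharp when the bias is strong.

The proof replaces the entropy by a linear program with random thresholds and compares each solution with the one whose residual is reversed. Several ingredients are borrowed:

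- The bijection in Lemma 1 is the outmap property of linear complementarity problems [13].
- Lemma 2 is a form of the sampling lemma of Gärtner and Welzl [14].
- Reversal is the device behind the Dehn–Sommerville relations in upper bound theorems [15,16]. We use it as in a fluctuation theorem [17].
- The sparse limit uses the sampling argument of Clarkson and Shor [18].

A Gaussian relative of our main estimate is the lower bound on the mean width of sections of the cube in Ref. [19].

Section II sets up the problem and the method. Section III derives the phase diagram, Sec. IV treats $L_1$-norm regularization, and Sec. V concludes. The appendices contain the remaining proofs.

## II. Method

### A. Problem settings

The signal $x\in\{0,1\}^N$ has independent entries with $\mathbb P(x_i=1)=p\le1/2$, where $p>0$ and $q=1-p$. We observe $y=Ax$, where $A$ is any real $M\times N$ matrix with columns $a_i$ and $M\ge1$. Logarithms are natural, and $h(p)=-p\log p-q\log q$.

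For a default model $w\in(0,1)^N$, let
$$\mathrm{KL}(z\|w)=\sum_i\Big[z_i\log\frac{z_i}{w_i}+(1-z_i)\log\frac{1-z_i}{1-w_i}\Big].$$
The reconstruction and its error are
$$\hat x=\mathop{\rm argmin}_{z\in[0,1]^N,\ Az=y}\mathrm{KL}(z\|w),\qquad D=\mathrm{KL}(x\|\hat x).\tag{1}$$
Thus $\hat x$ is the mean of the maximum entropy distribution on $\{0,1\}^N$ with the observed moments [1,20]. In terms of the entropy $S$ of Ref. [4], defined by $-S(z;w)=\sum_i[z_i\log(z_i/w_i)-z_i+w_i]$, we have
$$\mathrm{KL}(z\|w)=-S(z;w)-S(1-z;1-w).\tag{2}$$

We use Csiszár's identity for projections onto linear constraints [21]:
$$\mathrm{KL}(x\|w)=D+\mathrm{KL}(\hat x\|w).\tag{3}$$
Put $\sigma(v)=1/(1+e^{-v})$, $t_i=\sigma^{-1}(w_i)$, $s_i=1-2x_i$ and $v=t+A^{\mathsf T}\lambda$. Then
$$D=\inf_{\lambda\in\mathbb R^M}\ \sum_i\log(1+e^{s_iv_i}).\tag{4}$$
To see this, note that the sum equals $\mathrm{KL}(x\|\sigma(v))$. Replacing $w$ by $\sigma(v)$ does not change $\hat x$, so Eq. (3) shows that the sum is at least $D$. Conversely, the minimizers of $\mathrm{KL}(z\|w)+n|Az-y|^2$ have the form $\sigma(v)$ and converge to $\hat x$ as $n\to\infty$.

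Equation (4) is the loss of logistic regression. A lower bound on $D$ therefore holds for every estimate of the form $\sigma(t+A^{\mathsf T}\lambda)$, however $\lambda$ is chosen from noisy or noiseless data.

### B. Default models

Both $A$ and $w$ may be chosen freely, but independently of $x$. We study
$$d_N(M,p)=\frac1N\inf_{A,w}\mathbb E D,\qquad \alpha_c=2pq .$$

This setting also covers the flipping model of Ref. [4] at signal density $1/2$. There, a known binary guess differs from the signal at each pixel independently with probability $\eta\le1/2$. Condition on the guess and complement the pixels where it equals one. The result is our model with $p=\eta$, and both $A$ and $w$ may depend on the guess.

### C. Random-threshold analysis

Let $T_1,\dots,T_N$ be independent with distribution function $\sigma$. The logistic loss is an average of piecewise linear losses:
$$\log(1+e^{s_iv_i})=\mathbb E_T\,[s_i(v_i-T_i)]_+ .\tag{5}$$
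Fix $\nu,\varepsilon>0$, and take an independent vector $Z\sim\mathcal N(0,2\nu\varepsilon I_M)$. From now on, $\lambda$ is the unique minimizer of
$$\sum_i[s_i(v_i-T_i)]_++\frac\varepsilon2|\lambda|^2-\langle Z,\lambda\rangle .\tag{6}$$
It is characterized by the existence of a residual $u\in\mathbb R^N$ such that
$$Au=Z-\varepsilon\lambda,\qquad s_iu_i\in\begin{cases}\{1\}&s_i(v_i-T_i)>0,\\ [0,1]&v_i=T_i,\\ \{0\}&s_i(v_i-T_i)<0.\end{cases}\tag{7}$$
Let $\mathcal E=\{i:|u_i|=1\}$ and $\mathcal B=\{i:0<|u_i|<1\}$.

**Lemma 1.** *Fix $A,t,Z$ and $\varepsilon>0$. For Lebesgue-almost every $T$ and every $x$, the residual is unique, $\mathcal B=\{i:v_i=T_i\}$, and the columns indexed by $\mathcal B$ are linearly independent. Moreover, $x\mapsto\operatorname{supp}u$ is a bijection from $\{0,1\}^N$ to the subsets of $\{1,\dots,N\}$.*

In particular,
$$|\mathcal E|\ge(|\operatorname{supp}u|-M)_+ .\tag{8}$$

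**Lemma 2.** *For each $i$, $\ \mathbb P(u_i\ne0)=2pq+(q-p)\,\mathbb E\operatorname{sgn}u_i$.*

**Lemma 3.** *Let $L=\log(q/p)$ and*
$$\Lambda=\sum_{i\in\mathcal E}u_iv_i+L\sum_i\operatorname{sgn}u_i-\frac1\nu\langle\lambda,Au\rangle .\tag{9}$$
*Then $\mathbb Ee^{-\Lambda}=1$, and hence $\mathbb E\Lambda\ge0$. Given $(\lambda,u)$, the variables $Y_i=u_i(v_i-T_i)$, $i\in\mathcal E$, are independent. Each has the law of $a-T_1$ conditioned on $T_1<a$, with $a=u_iv_i$.*

These lemmas are proved in Appendices A and B. The conditional mean of $Y_i$ is $m(u_iv_i)$, where
$$m(a)=(1+e^{-a})\log(1+e^a).$$
The derivative $m'(a)=1-e^{-a}\log(1+e^a)$ is positive and increasing. Hence $m\ge m(-\infty)=1$, and the tangent at zero gives
$$m(a)\ge2\log2+(1-\log2)\,a .\tag{10}$$

We connect this construction to MEM through $W=\langle u,t-T\rangle$. For any $\lambda_0$ depending only on $x$, the condition $s_iu_i\in[0,1]$ gives
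$$\sum_i[s_i(t_i+\langle a_i,\lambda_0\rangle-T_i)]_+\ \ge\ W+\langle Au,\lambda_0\rangle .$$
Comparing the value of (6) at $\lambda$ and at $0$ gives $\varepsilon|\lambda|\le2|Z|+\sqrt{2\varepsilon\|t-T\|_1}$. Thus $\mathbb E[|Au|\mid x]\to0$ as $\varepsilon\to0$. Averaging over $T$ and $Z$, and using Eqs. (4) and (5), we obtain
$$D\ \ge\ \limsup_{\varepsilon\to0}\mathbb E[W\mid x].\tag{11}$$

On the other hand, $W=\sum_{i\in\mathcal E}Y_i-\langle\lambda,Au\rangle$. Eliminating the last term with Eq. (9) yields our basic identity,
$$W=\Sigma+\sum_{i\in\mathcal E}\big[m(u_iv_i)-\nu u_iv_i\big]+\nu\Lambda-\nu L\sum_i\operatorname{sgn}u_i ,\tag{12}$$
where $\Sigma=\sum_{i\in\mathcal E}[Y_i-m(u_iv_i)]$ has mean zero. The matrix has no explicit role in Eq. (12). It enters the estimates below only through the number $M$ in Eq. (8).

### D. Explicit matrices

The matching constructions use moments and the classical sign-change argument [22]. Let $\tau$ be the largest $n\le N$ for which $x_1,\dots,x_n$ changes value at most $M-1$ times. There is a polynomial $f$ of degree at most $M-1$ that is positive at the ones and negative at the zeros among the indices $i\le\tau$. In both constructions we take $w_i=p$.

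*Truncated moments.* Set $A_{\mu i}=i^{\mu-1}$ for $i\le n$, and $A_{\mu i}=0$ for $i>n$. If $\tau\ge n$, every feasible $z$ satisfies $\sum_{i\le n}f(i)(z_i-x_i)=0$. No term is positive, so the first $n$ pixels are recovered exactly. The other pixels are reconstructed as $p$.

Changes of value occur at rate $2pq$. For $M=\lfloor\alpha N\rfloor$, we can therefore take $n/N\to\min(1,\alpha/\alpha_c)$ with $\mathbb P(\tau\ge n)\to1$. Since always $D\le N\log(1/p)$ by Eq. (3),
$$\frac{\mathbb ED}{N}\to h(p)\Big(1-\frac\alpha{\alpha_c}\Big)_+,\qquad \frac{\mathbb E|\hat x-x|^2}{N}\to pq\Big(1-\frac\alpha{\alpha_c}\Big)_+ .\tag{13}$$

*Graded moments.* For $p=1/2$, set $A_{\mu i}=\zeta^{\,i}\,i^{\mu-1}$ with $\zeta>0$. In Eq. (4) we may choose $v_i=\zeta^{\,i-\tau-1/2}f(i)$. As $\zeta\to0$, the loss tends to $0$ for $i\le\tau$ and to $\log2$ for $i>\tau$. Write $B_n$ for a binomial variable with parameters $n$ and $1/2$. Then
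$$\limsup_{\zeta\to0}\frac{\mathbb ED}{\log2}\le\mathbb E(N-\tau)=\sum_{n=1}^N\mathbb P(B_{n-1}\ge M)=2\,\mathbb E(B_N-M)_+ .\tag{14}$$

## III. Phase diagram

### A. Unbiased signals

**Theorem 1.** *Let $p=1/2$. For every $N$ and $M$,*
$$N\,d_N(M,\tfrac12)=2\log2\ \mathbb E(B_N-M)_+\ \ge\ (N-2M)\log2 .\tag{15}$$
*In particular, $d_N(\lfloor\alpha N\rfloor,\frac12)\to(1-2\alpha)_+\log2$. Moreover, for every $A$, $w$ and $\delta>0$,*
$$\mathbb P\big(D\le(N-2M)\log2-\delta N\big)\le e^{-\delta^2N/20}.\tag{16}$$

*Proof.* Here $L=0$. Choose $\nu=1-\log2$. Equations (10) and (12) give
$$W\ \ge\ \Sigma+2\log2\,|\mathcal E|+\nu\Lambda .\tag{17}$$
By Lemma 1, $\operatorname{supp}u$ is a uniformly random subset, so its size has the law of $B_N$. Take expectations and use Eq. (8) and Lemma 3. This gives $\mathbb EW\ge2\log2\,\mathbb E(B_N-M)_+$, and Eq. (11) transfers the bound to $\mathbb ED$. Equation (14) shows that the bound is the infimum. The tail bound is derived in Appendix C. ∎

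A direct count of sign patterns gives much less. For any thresholds $T$, the affine space $t+A^{\mathsf T}\mathbb R^M$ realizes at most $\sum_{j\le M}\binom Nj$ strict sign patterns of $v-T$. This leads to $\mathbb ED/N\ge\log2-h(\alpha)$ for $\alpha\le1/2$. That bound permits arbitrarily many bits per measurement as $\alpha\to0$, and it vanishes quadratically at $\alpha=1/2$.

**Corollary.** *Let $p=1/2$ and $w_i=1/2$, and let $A$ be any $M\times N$ matrix.*

1. *The maximized log-likelihood ratio of logistic regression of $x$ on the rows of $A$, against $\lambda=0$, has expectation at most $2M\log2$.*
2. *The reconstruction retains entropy $\mathbb E\sum_ih(\hat x_i)\ge(N-2M)\log2$.*
3. *The optimization problem of Ref. [4] satisfies*
$$\mathbb E\min_{z\in[0,1]^N,\ Az=y}[-S(z;w)]\le M\log2 .$$

*Proof.* By Eqs. (3) and (4), the log-likelihood ratio equals
$$N\log2-D=\mathrm{KL}(\hat x\|w)=N\log2-\sum_ih(\hat x_i).$$
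The first two claims follow from Theorem 1. For the third, $\hat x$ is feasible for the signal $x$, and $1-\hat x$ is feasible for the equally likely signal $1-x$. By Eq. (2), their two costs add up to $\mathrm{KL}(\hat x\|w)$. ∎

For $\alpha\le1/2$, truncated moments attain all three bounds up to $o(N)$. For comparison, Wilks's theorem gives the log-likelihood ratio a limiting law with mean $M/2$ for regular designs with fixed $M$ and $N\to\infty$ [23]. No design can exceed that value by more than the factor $4\log2\approx2.77$.

### B. Biased signals and the flipping model

**Theorem 2.** *For every $p\in(0,1/2]$, $N$, $M$, $A$ and $w$,*
$$\mathbb ED\ \ge\ 2pqN-M .$$
*Consequently, for fixed $p$ and $0<\alpha<\alpha_c$, as $N\to\infty$,*
$$\alpha_c-\alpha\ \le\ d_N(\lfloor\alpha N\rfloor,p)\ \le\ \frac{h(p)}{2pq}\,(\alpha_c-\alpha)+o(1).\tag{18}$$

*Proof.* The case $p=1/2$ follows from Theorem 1. Otherwise choose
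$$\nu=\frac{q-p}{L}=\frac{\tanh(L/2)}{L}\le\frac12 .$$
We claim that $m(a)\ge1+\nu a$ for all $a$.

- For $a\le0$, this follows from $m\ge1$.
- For $0\le a\le2$, the right side of Eq. (10) is at least $1+a/2$, as one checks at the two endpoints.
- For $a\ge2$, we have $m(a)\ge a\ge1+a/2$.

Equation (12) and Lemma 3 now give
$$\mathbb EW\ \ge\ \mathbb E|\mathcal E|-(q-p)\sum_i\mathbb E\operatorname{sgn}u_i .$$
By Eq. (8) and Lemma 2, the right side is at least $2pqN-M$. Apply Eq. (11) for the lower bound and Eq. (13) for the upper bound. ∎

Each missing measurement therefore costs at least one nat. In the flipping model at signal density $1/2$, the optimal error vanishes linearly at $\alpha=2\eta(1-\eta)$. No choice of matrix or of confidence in the guess can make it vanish faster.

### C. Small discrepancies

When $p$ is small, the upper bound in Eq. (18) is sharp, and the result extends beyond MEM. By a *separable convex reconstruction* we mean the minimizer of $\sum_iF_i(z_i)$ subject to $z\in[0,1]^N$ and $Az=y$. The functions $F_i$ are continuous, convex and independent of $x$, and the minimizer is assumed unique for every $x$. Let $e_N(M,p)$ be the infimum of $\mathbb E|\hat x-x|^2/N$ over all matrices and all such reconstructions.

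**Theorem 3.** *Fix $\theta>0$ and let $M=\lfloor2\theta pN\rfloor$. As $N\to\infty$ and then $p\to0$,*
$$\frac{d_N(M,p)}{h(p)}\to(1-\theta)_+,\qquad\frac{e_N(M,p)}{p}\to(1-\theta)_+ .$$
*The inner limit may be taken as either a lower or an upper limit. MEM with truncated moments attains both values.*

The upper bounds are Eq. (13). The lower bounds are proved in Appendix D, where we show that $M$ measurements can localize only about $M/2$ of the ones.

## IV. Comparison with $L_1$-norm regularization

On the box, any weighted $L_1$ distance to a binary guess is a linear function, up to a constant. We therefore consider
$$z^*=\mathop{\rm argmin}_{z\in[0,1]^N,\ Az=y}\langle c,z\rangle ,$$
where $c\in\mathbb R^N$ is independent of $x$. The choice $c_i=1$ is the method compared with MEM in Ref. [4].

**Proposition.** *Let $p=1/2$, and suppose that $z^*$ is unique for every $x$. For every $A$, the expected number of pixels with $z_i^*=1-x_i$ is at least $\mathbb E(B_N-M)_+$. In particular, the mean squared error per pixel is at least $1/2-\alpha$.*

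*Proof.* In problem (6), take $t=0$ and $Z=0$. Choose $T$ within distance $\varepsilon$ of $c$ such that Lemma 1 holds. By Eq. (7), the point $z=x+u$ minimizes $\langle T-v,\cdot\rangle$ on the box. Hence
$$\langle T,z\rangle\le\langle T,z^*\rangle+\langle\lambda,Au\rangle=\langle T,z^*\rangle-\varepsilon|\lambda|^2 .$$
Also $Az-y=Au\to0$ as $\varepsilon\to0$. Every limit point of $z$ is therefore a minimizer, so $z\to z^*$. We have $z_i=1-x_i$ on $\mathcal E$, and Lemma 1 gives $\mathbb E|\mathcal E|\ge\mathbb E(B_N-M)_+$. The count passes to the limit. ∎

For $\alpha<1/2$, Eq. (13) shows that MEM with truncated moments has limiting mean squared error $1/4-\alpha/2$. This is half the lower bound for $L_1$. Thus, for unbiased signals and freely chosen matrices, MEM is strictly better than every such $L_1$ method throughout the failure phase. The linear program drives undetermined pixels to the boundary of the box, whereas MEM can leave them at $1/2$.

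## V. Conclusion

For independent unbiased bits, we have determined the least relative-entropy error of binary MEM at every finite size. A measurement removes at most two bits on average, whatever the matrix and the signal-independent default model. Asymptotically, it is optimal to recover $2M$ pixels exactly and leave the rest at their default values. For strongly biased bits, the same strategy is asymptotically optimal in relative entropy, and also in squared error among separable convex reconstructions.

Two questions are not settled. At fixed $p<1/2$, we have only placed the slope of the error between $1$ and $h(p)/(2pq)$. We have also not determined the least squared error of separable convex reconstruction at any fixed $p$. We conjecture that Eq. (13) is optimal in both cases. Finally, the moment matrices used here are ill conditioned, so our upper bounds concern noiseless measurements.

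## Appendix A: Derivation of Lemmas 1 and 2

**Lemma 1.** Suppose that the columns in $\{i:v_i=T_i\}$ are dependent. Then $T-t$ satisfies a nontrivial linear equation, which can be chosen from a finite list. We exclude this null set. Equation (7) then determines $u$ uniquely.

Suppose next that $v_i=T_i$ and $u_i\in\{0,s_i\}$. Then $\lambda$ also minimizes (6) with its $i$th term replaced by the linear function $u_iv_i$. For each of the two values of $u_i$, that minimizer does not depend on $T_i$. By Fubini's theorem, this case also occurs only on a null set. Hence $\mathcal B=\{i:v_i=T_i\}$.

Now let $x$ and $x'$ give residuals $u$ and $u'$ with the same support. Equation (7) implies
$$\sum_i(u_i-u_i')(v_i-v_i')=-\varepsilon|\lambda-\lambda'|^2 .$$
Every term on the left is nonnegative. If $x_i=x_i'$, this is the monotonicity of a subgradient. If $x_i=0$ and $x_i'=1$, either $u_i=u_i'=0$, or $u_i>0>u_i'$ and $v_i\ge T_i\ge v_i'$. The remaining case is symmetric. Thus $\lambda=\lambda'$ and $v=v'$.

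If $v_i\ne T_i$ and $x_i\ne x_i'$, exactly one of $u_i,u_i'$ would vanish. So $x$ and $x'$ agree outside $\mathcal B$, and $u-u'$ is supported on $\mathcal B$. Since $A(u-u')=0$, independence of the columns gives $u=u'$. On $\mathcal B$, the sign of $u_i$ determines $x_i$, so $x=x'$. The map is injective, and therefore bijective.

**Lemma 2.** Delete the $i$th term from (6), and let $v^{(i)}$ correspond to the resulting minimizer. It is independent of $(x_i,T_i)$. Almost surely, $u_i=0$ exactly when $s_i(v_i^{(i)}-T_i)<0$, because in either case the two problems have the same minimizer. With $\beta=\mathbb P(T_i<v_i^{(i)})$, we obtain
$$\mathbb P(u_i>0)=q\beta,\qquad\mathbb P(u_i<0)=p(1-\beta).$$
Thus $\mathbb E\operatorname{sgn}u_i=\beta-p$ and $\mathbb P(u_i\ne0)=p+(q-p)\beta$. Eliminating $\beta$ proves the lemma.

## Appendix B: Derivation of Lemma 3

Fix a set $\mathcal B$ of independent columns, and fix the values $u_i\in\{-1,0,1\}$ outside it. The affine map
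$$(\lambda,u_{\mathcal B})\ \mapsto\ (Z,T_{\mathcal B})=(\varepsilon\lambda+Au,\ v_{\mathcal B})$$
has absolute Jacobian
$$J_{\mathcal B}=\varepsilon^{M-|\mathcal B|}\det(A_{\mathcal B}^{\mathsf T}A_{\mathcal B})>0 .$$

The other conditions in Eq. (7) concern the pairs $(x_i,T_i)$ separately. For $i\in\mathcal E$, they require $s_i=u_i$ and $u_iT_i<u_iv_i$. For $u_i=0$, they require $s_i(v_i-T_i)<0$.

Let $\phi$ be the density of $Z$. Put $\pi(u_i)=q$ for $u_i>0$ and $\pi(u_i)=p$ for $u_i<0$. With Lebesgue measure on $(\lambda,u_{\mathcal B})$ and counting measure on the discrete data, the density of $(\lambda,u)$ is
$$
\begin{aligned}
g(\lambda,u)={}&J_{\mathcal B}\,\phi(\varepsilon\lambda+Au)\prod_{i\in\mathcal B}\pi(u_i)\sigma'(v_i)\\
&\times\prod_{i\in\mathcal E}\pi(u_i)\sigma(u_iv_i)\prod_{u_i=0}\big[q\sigma(-v_i)+p\sigma(v_i)\big].
\end{aligned}
$$
The same factorization, together with the symmetry of the logistic law, gives the stated conditional law of the $Y_i$.

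The reversal $u\mapsto-u$ preserves the reference measure, the sets $\mathcal B$ and $\mathcal E$, and the region where $g>0$. We have $\sigma(a)/\sigma(-a)=e^a$ and
$$\log\frac{\phi(\varepsilon\lambda+Au)}{\phi(\varepsilon\lambda-Au)}=-\frac1\nu\langle\lambda,Au\rangle .$$
Hence $\Lambda=\log[g(\lambda,u)/g(\lambda,-u)]$, and
$$\mathbb Ee^{-\Lambda}=\int g(\lambda,-u)=1 .$$
The variable $\Lambda$ is integrable because $\varepsilon|\lambda|\le|Z|+|Au|$ and $u$ is bounded. Jensen's inequality gives $\mathbb E\Lambda\ge0$.

## Appendix C: Derivation of Eq. (16)

A logistic variable conditioned to be less than $a$ can be written as $\sigma^{-1}(\sigma(a)\sigma(T'))$, with $T'$ logistic. The derivative of this expression in $T'$ is
$$\frac{1-\sigma(T')}{1-\sigma(a)\sigma(T')}\in(0,1].$$
So each $Y_i$ is conditionally a 1-Lipschitz function of a logistic variable. Let $T''$ be an independent copy of $T'$. For $0<r\le1/2$, symmetrization gives
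$$\mathbb E\big[e^{-r(Y_i-m(u_iv_i))}\mid\lambda,u\big]\le\mathbb E\cosh r(T'-T'')=\Big(\frac{\pi r}{\sin\pi r}\Big)^2\le e^{4r^2}.$$

Put $K=2\log2$. By Eqs. (8) and (17) and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{-rW}\le e^{4r^2N}\big(\mathbb Ee^{-2rK(B_N-M)}\big)^{1/2}\big(\mathbb Ee^{-2r\nu\Lambda}\big)^{1/2}.$$
The last factor is at most one, since $2r\nu\le1$ and $\mathbb Ee^{-\Lambda}=1$. Hoeffding's lemma bounds the middle factor by $\exp[-rK(N/2-M)+r^2K^2N/4]$.

Equation (11) and the conditional Jensen inequality now give
$$\mathbb Ee^{-rD}\le\exp\big[-r(N-2M)\log2+5r^2N\big].$$
For $\delta\le1$, Markov's inequality with $r=\delta/10$ proves Eq. (16). For $\delta>1$, the event is empty.

## Appendix D: Derivation of the lower bounds in Theorem 3

Fix $A$ and any offset $b\in\mathbb R^N$. Let $\mathcal U$ be the family of sets $\{i:b_i+\langle a_i,\lambda\rangle>0\}$, as $\lambda$ varies. Write $k=pN$ and $X=\{i:x_i=1\}$.

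**Counting.** On $n\ge d$ indices, with $\lambda\in\mathbb R^d$, such a family has at most
$$2^{2d+j+1}\big(2e(n+1)/d\big)^{d/2}\tag{19}$$
members of size at most $j$.

To prove this, lower the offsets slightly and perturb the hyperplanes into general position, so that every member is realized by an open cell. Each cell has a vertex, and each vertex belongs to $2^d$ cells. A vertex of a relevant cell strictly violates at most $j$ of the inequalities $b_i+\langle a_i,\lambda\rangle\le0$.

Keep each inequality independently with probability $1/2$. Such a vertex is a vertex of the resulting polyhedron with probability at least $2^{-d-j}$. The upper bound theorem [15] implies that a polyhedron in $\mathbb R^d$ defined by $n$ inequalities has at most $2\sum_{l\le d/2}\binom{n+1}{l}$ vertices. This gives Eq. (19).

**Lemma 4.** *Fix $\theta,C,\delta>0$ and $\xi\in[0,1)$, and let $p$ be sufficiently small. Uniformly over $b$ and over matrices with at most $2\theta k$ rows, the following holds with probability tending to one as $N\to\infty$. Every $U\in\mathcal U$ with $|U|\le Ckp^{-\xi}$ satisfies $|U\cap X|\le(\theta+\delta)k$.*

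*Proof.* If a violating set exists, choose one, $U$, as a function of $x$. Form $R\supseteq X$ by adding every other index independently with probability $p^\xi$. Apart from an event of vanishing probability,
$$|R|\le3p^\xi N,\qquad|U\cap R|\le j:=\lceil(C+3)k\rceil .$$

Put $p_1=p^{1-\xi}$ and $d=\lceil2\theta k\rceil$. Given $R$, its elements belong to $X$ independently, each with probability at most $p_1$. By Eq. (19), the family $\mathcal U$ has at most $C_1^kp_1^{-d/2}$ traces on $R$ of size at most $j$, where $C_1$ depends only on $C$ and $\theta$. If $|R|<d$, the trivial bound $2^d$ gives the same estimate.

Each trace contains more than $(\theta+\delta)k$ elements of $X$ with probability at most $2^jp_1^{(\theta+\delta)k}$. The union bound is at most $C_2^kp_1^{\delta k-1}$, with $C_2$ independent of $p$. It tends to zero for small $p$. ∎

It remains to apply the lemma for $\theta<1$. Throughout, $|X|/k\to1$ in probability, and $\delta>0$ is small.

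**Relative entropy.** Fix $\xi\in(0,1)$. For any $\lambda$ in Eq. (4), the set $U=\{i:\sigma(v_i)>p^\xi\}$ belongs to one fixed family $\mathcal U$. Each zero of the signal in $U$ contributes at least $p^\xi$ to the loss. If the loss is at most $2k\log(1/p)$, then $|U|\le3kp^{-(1+\xi)/2}$ for small $p$.

By Lemma 4, at least $(1-\theta-2\delta)k$ ones then lie outside $U$. Each contributes at least $\xi\log(1/p)$. Thus, with probability tending to one,
$$D\ge\xi(1-\theta-2\delta)\,k\log(1/p).$$
Let $\xi\to1$ and $\delta\to0$, and use $h(p)\sim p\log(1/p)$.

**Squared error.** First suppose that the $F_i$ are strictly convex polynomials on $[0,1]$. By the optimality conditions, $\hat x_i>\delta$ exactly when $\langle a_i,\lambda\rangle>F_i'(\delta)$, for a suitable multiplier $\lambda$. Hence $U=\{i:\hat x_i>\delta\}$ belongs to one fixed family $\mathcal U$.

If $|\hat x-x|^2\le k$, then $|U|\le(2+\delta^{-2})k$. Lemma 4 with $\xi=0$ shows that, with probability tending to one,
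$$|\hat x-x|^2\ge(1-\delta)^2(1-\theta-2\delta)\,k .$$

The resulting bound on the expectation is uniform in the penalty. A continuous convex $F_i$ is the uniform limit of its Bernstein polynomials plus $z^2/n$, and these are strictly convex. The corresponding minimizers converge to the unique minimizer $\hat x$, so the bound extends to every separable convex reconstruction. Letting $\delta\to0$ completes the proof.
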